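# Sharp Rates and Deletion Capacity for Certified Data Removal in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to remove $m$ observations from a fitted model is to take $t$ Newton steps on the retained data and then add noise that hides the remaining error. For regularized generalized linear models with $p\asymp n$, Zou et al. (2025) certified this method for $m=o(n^{1/3})$, with a noise radius of order $(m^3/n)^{2^{t-2}}$, and asked whether that rate is sharp.

We determine the correct rate for every fixed $t$, up to logarithmic factors. Under their assumptions it is $(m^2/n)^{2^{t-2}}$. For a ridge penalty and a smooth loss it is $\sqrt n\,(m/n)^{2^{t-1}}+(m^2/n)^{2^{t-1}}$. The second term disappears when the request is independent of the data, and $m$ may then be nearly linear in $n$. All three rates have matching lower bounds. With Laplace noise, two steps therefore remove about $n^{1/4}$, $n^{3/8}$ and $n^{1/2}$ observations in the three settings, against $n^{1/7}$ previously, and none of the three exponents can be increased.

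## 1. Introduction

People who contribute data to a statistical model may later withdraw it. Machine unlearning tries to honor such requests without fitting the model again. For smooth convex objectives, a widely studied method applies a few Newton steps to the fitted parameter and perturbs the result (Guo et al., 2020; Sekhari et al., 2021).

Zou et al. (2025) analyzed this method when the number of parameters $p$ is proportional to the sample size $n$. Their theory covers requests of size $m=o(n^{1/3})$. It bounds the two-step error by about $m^3/n$, although their simulations indicate $m^2/n^{3/2}$. The noise must be calibrated to the proved bound, so this gap directly limits how much data can be removed. This leads to the following question.

> **How many observations can $t$ perturbed Newton steps remove in high dimensions?**

We answer it for every fixed $t$, at the level of the exponent of $n$.

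1. Under the assumptions of Zou et al., with Gaussian features relaxed to sub-Gaussian ones, we replace $m^3/n$ by $m^2/n$ in their main theorem.

2. For ridge penalties we prove faster rates, by showing that the Newton iterates converge quadratically in each fitted value separately.
   - (a) For a request independent of the data, the error is $\sqrt n(m/n)^{2^{t-1}}$. For every $\alpha<1$, a bounded number of steps removes $n^\alpha$ observations.
   - (b) A request chosen after seeing the data adds the term $(m^2/n)^{2^{t-1}}$.

3. We prove matching lower bounds. The two ridge rates are attained by logistic regression at every aspect ratio and every regularization level. In that model, no other data-independent additive noise improves the deletion exponents under the same certificate.

## 2. Our framework

### 2.1 Certified approximate unlearning

The dataset $\mathcal D=\{(y_i,x_i)\}_{i\le n}$ is i.i.d., with $x_i\in\mathbb R^p$. The law of $y_i$ given $x_i$ depends only on $x_i^\top\beta^*$. A removal request is a set $\mathcal M\subset[n]$ with $|\mathcal M|\le m$, and $S=[n]\setminus\mathcal M$ indexes the retained data. The model retrained on $S$ is $\hat\beta_S$. An unlearning method releases $\tilde\beta+b$, where $\tilde\beta$ approximates $\hat\beta_S$ and the noise $b$ has a fixed law and is independent of $\mathcal D$.

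We consider two request models. For **arbitrary** requests, a guarantee must hold for all $|\mathcal M|\le m$ simultaneously. This is the model of Zou et al. For an **oblivious** request, it must hold for one set $\mathcal M$ chosen independently of $\mathcal D$. The next two definitions are from Zou et al.

**Definition 2.1 (certifiability).** A method is a $(\phi,\epsilon)$-probabilistically certified approximate removal, or $(\phi,\epsilon)$-PAR, if the following holds with probability at least $1-\phi$ over $\mathcal D$. For every allowed request and every measurable $\mathcal T$,
$$e^{-\epsilon}\,\mathbb P(\hat\beta_S+b\in\mathcal T\mid\mathcal D)\le \mathbb P(\tilde\beta+b\in\mathcal T\mid\mathcal D)\le e^{\epsilon}\,\mathbb P(\hat\beta_S+b\in\mathcal T\mid\mathcal D).$$

The Gaussian version, $(\phi,\epsilon)$-GPAR (Pandey et al., 2026), asks instead that the two conditional laws be at least as hard to test against each other as $N(0,1)$ and $N(\epsilon,1)$.

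**Definition 2.2 (generalization error divergence).** For a loss $\ell$ and a fresh observation $(y_0,x_0)$,
$$\mathrm{GED}=\mathbb E\big[\,|\ell(y_0,x_0^\top(\tilde\beta+b))-\ell(y_0,x_0^\top\hat\beta_S)|\;\big|\;\mathcal D\big].$$

### 2.2 Regularized ERM in the proportional regime

For $I\subset[n]$, let
$$L_I(\beta)=\sum_{i\in I}\ell(y_i,x_i^\top\beta)+\lambda r(\beta),\qquad \hat\beta_I=\arg\min L_I,\qquad \hat\beta=\hat\beta_{[n]}.$$
The parameter $\lambda>0$ is fixed, and $n/p\to\gamma_0\in(0,\infty)$.

### 2.3 Newton method and direct perturbation

Set $\tilde\beta^{(0)}=\hat\beta$ and
$$\tilde\beta^{(t)}=\tilde\beta^{(t-1)}-\nabla^2L_S(\tilde\beta^{(t-1)})^{-1}\nabla L_S(\tilde\beta^{(t-1)}),\qquad e_t=e_t(\mathcal M)=\tilde\beta^{(t)}-\hat\beta_S .$$
The released model is $\tilde\beta^{(t)}+b$. *Laplace noise of radius* $\rho$ has density proportional to $\exp(-\epsilon\|b\|/\rho)$. *Gaussian noise of radius* $\rho$ is $N(0,\rho^2\epsilon^{-2}I_p)$.

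### 2.4 Notations

The matrix $X$ has rows $x_i^\top$, and a set subscript selects rows or entries. We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the entrywise product, and $d^2=d\odot d$. Dots over $\ell$ denote derivatives in its second argument.

The relation $a\lesssim b$ means $a\le \mathrm{polylog}(n)\,b$, and $\tilde O(b)$ is a quantity whose norm is $\lesssim b$. The hidden factor may depend on the assumptions and on the number of steps, but not on $m$ or $\mathcal M$. The letter $K$ denotes a sufficiently large power of $\log n$ with the same dependence.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-c})$ for every $c$. All statements are for large $n$. Finally,
$$\sigma=\sqrt{m/n},\qquad \theta=m/\sqrt n,\qquad \sigma_t=\sigma^{2^t},\qquad \theta_t=\theta^{2^t}.$$

## 3. Our contributions

### 3.1 Main assumptions

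The first six assumptions are those of Zou et al., except that B1 is weaker than their Gaussian assumption. Their proofs also use the normalization $r(0)=0$.

- **A1.** The regularizer is separable: $r(\beta)=\sum_k r_k(\beta_k)$.
- **A2.** The functions $\ell$ and $r$ are nonnegative and twice differentiable, and $r(0)=0$.
- **A3.** The function $\ell(y,\cdot)$ is convex, and $r$ is $\nu$-strongly convex for a constant $\nu>0$.
- **B1.** $\mathbb E\exp(a^\top x_i)\le\exp(C_X\|a\|^2/(2p))$ for all $a\in\mathbb R^p$.
- **B2.** Each of $\ell$, $|\dot\ell|$ and $|\dddot\ell|$ is at most $C(1+|y|^s+|z|^s)$, and every $r_k''$ is $\mathrm{polylog}(n)$-Lipschitz.
- **B3.** $\mathbb E|y_i|^{2s}=O(1)$, and $\mathbb P(|y_i|>C_y(n))\le q_y(n)=o(1/n)$ for some $C_y(n)\lesssim1$.

The faster rates require one more assumption.

- **C.** The features are $N(0,\Sigma)$, the regularizer is quadratic, and $|\partial_z^4\ell(y,z)|\le C(1+|y|^s+|z|^s)$.

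**Example 3.1 (ridge logistic regression).** Take $x_i\sim N(0,I_p/p)$, $\|\beta^*\|=O(\sqrt p)$, and $y_i\in\{0,1\}$ from the logistic model. Let $\ell(y,z)=\log(1+e^z)-yz$ and $r(\beta)=\|\beta\|^2/2$, with any $\lambda$ and $\gamma_0$. All seven assumptions hold. In this example $\Pi$ denotes the orthogonal projection onto $(\beta^*)^\perp$.

### 3.2 Main theorem and its implications

We address two questions.

- $\mathcal Q_1$: What is the smallest noise radius that certifies $t$ steps?
- $\mathcal Q_2$: For which $m$ does the certified estimator have vanishing GED?

The answers are given in three settings, each with its own rate $\rho_t$.

| Setting | Assumptions | Requests | Range | Rate $\rho_t$ |
|---|---|---|---|---|
| I | A1–A3, B1–B3 | arbitrary | $1\le m\le\sqrt n/K$ | $(m^2/n)^{2^{t-2}}$ |
| II | A1–A3, B1–B3, C | arbitrary | $1\le m\le\sqrt n/K$ | $\sqrt n(m/n)^{2^{t-1}}+(m^2/n)^{2^{t-1}}$ |
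| III | A1–A3, B1–B3, C | oblivious | $1\le m\le n/K$ | $\sqrt n(m/n)^{2^{t-1}}$ |

Fix any $c>0$ and put $\phi_n=nq_y(n)+n^{-c}$, which tends to zero.

**Theorem 3.1 (certifiability).** *Fix $t\ge1$ and one of the three settings, and let $r_{t,n}=K\rho_t$. For every $\epsilon>0$, the estimator $\tilde\beta^{(t)}+b$ is $(\phi_n,\epsilon)$-PAR if $b$ is Laplace noise of radius $r_{t,n}$. It is $(\phi_n,\epsilon)$-GPAR if $b$ is Gaussian noise of that radius.*

**Theorem 3.2 (accuracy).** *With the noise of Theorem 3.1, with probability at least $1-\phi_n$, every allowed request satisfies $\mathrm{GED}\lesssim\Delta+\Delta^{s+1}$, where*
$$\Delta=\Big(\frac{\sqrt p}{\epsilon}+\frac1{\sqrt p}\Big)r_{t,n}\ \text{ (Laplace)},\qquad \Delta=\Big(\frac1{\epsilon}+\frac1{\sqrt p}\Big)r_{t,n}\ \text{ (Gaussian)}.$$

These bounds give the following critical exponents for Laplace noise.

| | $\alpha_t$ | $t=2$ | $t=3$ | $t=4$ | $t\to\infty$ |
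|---|---|---|---|---|---|
| Zou et al. (sufficient only) | $\frac{2^{t-1}-1}{3\cdot2^{t-1}+1}$ | $1/7$ | $3/13$ | $7/25$ | $1/3$ |
| Setting I | $\frac12-2^{-t}$ | $1/4$ | $3/8$ | $7/16$ | $1/2$ |
| Setting II | $\frac12-2^{-t-1}$ | $3/8$ | $7/16$ | $15/32$ | $1/2$ |
| Setting III | $1-2^{1-t}$ | $1/2$ | $3/4$ | $7/8$ | $1$ |

**Corollary 3.3 (deletion capacity).** *Fix $t\ge2$ and $\epsilon>0$, and let $m=\lfloor n^\alpha\rfloor$ with $0\le\alpha<1$.*

*(a) In each setting, if $\alpha<\alpha_t$, then Laplace noise of radius $r_{t,n}$ gives $(\phi_n,\epsilon)$-PAR. Moreover $\mathrm{GED}\to0$ in probability, uniformly over the allowed requests.*

*(b) Consider Example 3.1 with arbitrary requests, or with an oblivious request of size $m$. Suppose $\alpha$ exceeds the exponent $\alpha_t$ of Setting II or III, respectively. Then every noise law that gives $(1/3,\epsilon)$-PAR has $\mathrm{GED}\to\infty$ in probability.*

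*(c) Suppose $\alpha$ exceeds the exponent $\alpha_t$ of Setting I. There is a model with Gaussian features satisfying A1–A3 and B1–B3 with the following property. Any Laplace noise that gives $(o(1),\epsilon)$-PAR for arbitrary requests makes $\max_{\mathcal M}\mathrm{GED}$ diverge, on events of probability bounded away from zero.*

The two questions are thus answered as follows.

- $\mathcal A_1$: The radius is $\rho_t$, up to logarithmic factors.
- $\mathcal A_2$: Removing $n^\alpha$ observations with Laplace noise takes $t\ge2$ steps, where $t$ must exceed $1+\log_2\frac1{1-2\alpha}$, $\log_2\frac1{1-2\alpha}$ or $1+\log_2\frac1{1-\alpha}$ in Settings I, II and III respectively. Cases of equality are left open. When $\alpha\ge1/2$, no fixed number of steps handles arbitrary requests.

For $t=1$, the proofs of (b) and (c) apply with $\alpha_1=0$ in all three settings. With Gaussian noise, Theorem 3.2 shows that one step suffices for $\alpha<1/2$ in Setting I, and that $t$ steps suffice for $\alpha<1-2^{-t}$ in Setting III.

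### 3.3 Why fewer Newton steps are insufficient

#### 3.3.1 Trade-off between certifiability and accuracy

Laplace noise of radius $\rho$ satisfies the inequalities of Definition 2.1 exactly when $\|e_t\|\le\rho$ (Zou et al., Lemma 3.3). Its norm is then about $p\rho/\epsilon$. In Example 3.1, every noise law must pay this price.

**Lemma 3.4.** *In Example 3.1, fix $\epsilon>0$. Suppose that, with probability tending to one, some allowed request has $\|\Pi e_t\|\ge\rho$. If $\tilde\beta^{(t)}+b$ is $(1/3,\epsilon)$-PAR, then $\mathbb P(\|b\|\ge p\rho/(40\epsilon))\to1$.*

Both questions therefore reduce to the size of $e_t$.

#### 3.3.2 The $\ell_2$ error of Newton estimators

**Theorem 3.5 (upper bounds).** *Fix $t\ge1$. In each setting, with probability at least $1-\phi_n$, every allowed request has $\|e_t\|\lesssim\rho_t$. In Setting I, the bound $\|e_t\|\le(K\theta)^{2^{t-1}}$ holds for all $t\ge1$ simultaneously, with $K$ independent of $t$.*

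**Theorem 3.6 (lower bounds).** *Fix $t\ge1$.*

*(a) In Example 3.1, for an oblivious request of size $m\le n/K$, with probability tending to one,*
$$\|\Pi e_t\|\gtrsim\sqrt n\,\sigma_t .$$

*(b) In Example 3.1, for $m\le\sqrt n/K$, with probability tending to one,*
$$\max_{|\mathcal M|\le m}\|\Pi e_t\|\gtrsim\sqrt n\,\sigma_t+\theta_t .$$

*(c) For $m\le\sqrt n/K$, there is a model with Gaussian features and squared loss, satisfying A1–A3 and B1–B3, in which $\max_{|\mathcal M|\le m}\|e_t\|\gtrsim\theta_{t-1}$ with probability bounded away from zero.*

The rates have a simple explanation. An oblivious request moves each retained fitted value by about $\sigma$. Every Newton step squares these entries, so after $t$ steps there are $n$ entries of size $\sigma_t$. An adversary can instead choose $m$ observations that all push one fitted value in the same direction. That entry starts at size $\theta$, and it too is squared at each step. With a non-quadratic regularizer, the first step can gather the spread-out error into one coefficient, which costs one further step.

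## 4. Related Work

### 4.1 Summary of the existing results

Guo et al. (2020) and Sekhari et al. (2021) certify one Newton step, and Neel et al. (2021) study gradient methods. Zou et al. (2025) explain why those bounds are uninformative when $p\asymp n$.

In the proportional regime, Pandey et al. (2026) certify one step with Gaussian noise of radius about $\sqrt{m^3/n}$. They obtain vanishing GED for $m$ up to about $n^{1/4}$. Setting I covers their sub-Gaussian designs and raises this exponent to $1/2$.

Shang et al. (2026) delete a linear number of observations in a prespecified order, using at least one Newton step per observation. Their one-step and two-step errors are $\tilde O(n^{-1/2})$ and $\tilde O(n^{-1})$, which are the exponents of Setting I at $m=1$. They also prove that their step counts are optimal for their stopping rule. Kuang and Xia (2026) study continual release in fixed dimension. We treat a single batch and do not address sequential certification.

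Rubinstein and Hopkins (2026) determine the one-step error for logistic regression when $m,p\ll\sqrt n$, for both random and worst-case removals. Their formulas, rescaled and extrapolated to $p\asymp n$, predict the rate $m/\sqrt n$ that we obtain at $t=1$. In the proportional regime, the two request models separate for $m\le\sqrt n/K$ only from the second step onward.

### 4.2 Detailed comparison with Zou et al. (2025)

Zou et al. bound $\|e_1\|$ and then iterate the inequality $\|e_{t+1}\|\lesssim\|e_t\|^2$. Our proof in Setting I follows that plan with a sharper first step. Settings II and III cannot be reached this way. For $m=1$ the plan gives at best $\|e_2\|\lesssim n^{-1}$, while the true order is $n^{-3/2}$. Theorem 3.2 also removes a factor $\sqrt m$ from their GED bound.

Their case for the necessity of additional steps rests on heuristics and simulations, and Corollary 3.3 supplies proofs. Our lower bounds have three limits.

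- They lose logarithmic factors, so they do not decide the boundary $\alpha=\alpha_t$. This includes the case $t=m=1$.
- They concern the Newton path started at $\hat\beta$, rather than all unlearning algorithms.
- The model in Theorem 3.6(c) is built for the purpose and depends on $n$ and $m$, as the assumptions allow.

### 4.3 Literature on leave-one-out analysis

Lemma A.2 is a version of the leave-one-out estimates of El Karoui (2018) and Rahnama Rad and Maleki (2020). The idea of running a leave-one-out copy of an entire iteration comes from Zhong and Boumal (2018) and Ma et al. (2020). Lemma 3.4 adapts the packing argument of Hardt and Talwar (2010). The preliminary bound on fitted values in Section A.1 follows Zou et al.

## 5. Relation to Numerical Experiments

We report no new simulations. For ridge logistic regression, Zou et al. observed errors of order $m/\sqrt n$ after one step and $m^2/n^{3/2}$ after two. These are the rates of Setting III, so Theorems 3.5 and 3.6(a) prove both observed scalings up to logarithmic factors.

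The second scaling should not be used to calibrate noise against arbitrary requests. The worst-case two-step error is $m^2/n^{3/2}+m^4/n^2$, and the last term dominates once $m\gg n^{1/4}$.

## Appendix A. Detailed Proofs

We first outline the argument. Section A.1 reduces the problem to losses with bounded derivatives, and Section A.2 treats Setting I. Section A.3 proves, by a leave-one-out induction, that the fitted-value errors of an oblivious request remain evenly spread.

A direct union bound over all requests would lose too much. Section A.4 therefore uses Gaussian isoperimetry to show that, for each request, the observed design is close to a design for which that request behaves typically. Comparing the two Newton paths gives Setting II. Section A.5 proves the lower bounds, and the last two sections deduce the statements about noise.

Throughout, $\mu=\lambda\nu$. The number of steps is a fixed integer $T$, and $t$ ranges over $0,\dots,T$.

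### A.1 Reduction to bounded derivatives

We work on the event $\max_i|y_i|\le C_y(n)$, whose complement has probability at most $nq_y(n)$. By Lemma B.1, $\|X\|=O(1)$ w.o.p. Strong convexity gives
$$\|\beta-\beta'\|\le\mu^{-1}\|\nabla L_I(\beta)-\nabla L_I(\beta')\|.\tag{1}$$
Since $\nabla r(0)=0$, this implies $\|\hat\beta_I\|\le\mu^{-1}\|\nabla L_I(0)\|\lesssim\sqrt n$ for every $I$.

For $I=[n]\setminus\{i\}$, independence and B1 give $|x_i^\top\hat\beta_I|\lesssim1$ w.o.p. By (1),
$$\|\hat\beta-\hat\beta_I\|\le\mu^{-1}|\dot\ell(y_i,x_i^\top\hat\beta_I)|\,\|x_i\|\lesssim1 .$$
Hence $\|X\hat\beta\|_\infty\le B$ w.o.p., for a deterministic $B\lesssim1$.

Take a smooth cutoff $0\le\chi\le1$ with bounded derivatives, equal to one on $[-B-2,B+2]$ and zero outside $[-B-3,B+3]$. Define $f_i$ by $f_i''=\chi\,\ddot\ell(y_i,\cdot)$, with the same value and slope at $0$ as $\ell(y_i,\cdot)$. Then $f_i$ is convex and equals $\ell(y_i,\cdot)$ on $[-B-2,B+2]$.

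The bounds on $\dot\ell$ and $\dddot\ell$ imply a bound of the same form on $\ddot\ell$, by Taylor's theorem. Therefore
$$\sup_z|f_i^{(k)}(z)|\lesssim1\quad\text{for }k=1,2,3,\text{ and for }k=4\text{ under C}.\tag{2}$$

The problem with losses $f_i$ has the same full-data minimizer $\hat\beta$. Suppose its errors satisfy
$$\|X_Se_t\|_\infty\le1\quad\text{for all steps considered, including }t=0.\tag{3}$$
Then the retained fitted values of its minimizer $\hat\beta_S$ and of its iterates lie in $[-B-2,B+2]$. So this minimizer and these iterates are those of the original problem. It suffices to prove Theorem 3.5 and (3) for the losses $f_i$, and we use these losses until Section A.5.

Let $\bar X$ be $X_S$ stacked on top of $I_p$.

**Lemma A.1.** *If $\|X\|\lesssim1$, then:*

*(a) $\|e_t\|\lesssim\|\bar Xe_{t-1}\|_4^2$ for $t\ge1$;*

*(b) $\|\beta-\hat\beta_S-h\|\lesssim\|\bar Xh\|_4^2$ for every $\beta$, where $h=\nabla^2L_S(\hat\beta_S)^{-1}\nabla L_S(\beta)$.*

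*When $r$ is quadratic, $\bar X$ may be replaced by $X_S$.*

*Proof.* Taylor's theorem, applied to each $f_i'$ and each $r_k'$, gives
$$\|\nabla L_S(\beta'+h)-\nabla L_S(\beta')-\nabla^2L_S(\beta')h\|\lesssim\|\bar Xh\|_4^2 .$$
For (a), take $\beta'=\tilde\beta^{(t-1)}$ and $h=-e_{t-1}$. The vector on the left is then $\nabla^2L_S(\tilde\beta^{(t-1)})e_t$. For (b), take $\beta'=\hat\beta_S$ and use (1). ∎

### A.2 Proof of Theorem 3.5 in Setting I

Let $\Gamma=\bar X\,\nabla^2L_S(\hat\beta_S)^{-1}X_{\mathcal M}^\top$. Fix $\mathcal M$, a set $I$ of $m$ rows of $\Gamma$, and unit vectors $a,a'$. Given the retained data, $a^\top\Gamma_Ia'$ is sub-Gaussian with variance proxy $\tau^2=C_X\|\bar X\|^2/(\mu^2p)$. It exceeds $\tau\sqrt m\log n$ with probability at most $e^{-m\log^2n/2}$.

There are $e^{O(m\log n)}$ choices of $\mathcal M$, of $I$, and of $a,a'$ in $1/4$-nets. By Lemma B.1, w.o.p. $\|\Gamma_I\|\lesssim\sigma$ for all $\mathcal M$ and $I$.

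Optimality of $\hat\beta$ gives $\nabla L_S(\hat\beta)=-X_{\mathcal M}^\top w$, where $w_i=f_i'(x_i^\top\hat\beta)$ and $\|w\|\lesssim\sqrt m$. Apply Lemma A.1(b) with $\beta=\hat\beta$, so that $\bar Xh=-\Gamma w$.

The $m$ largest entries of $\Gamma w$ have joint norm $\lesssim\sigma\sqrt m=\theta$. Every other entry is therefore $\lesssim\theta/\sqrt m=\sigma$. Since $\sqrt n\sigma^2=\theta\le1$, we get $\|\bar Xh\|_4^2\lesssim\theta^2+\sqrt n\sigma^2\lesssim\theta$, and hence $\|e_0-h\|\lesssim\theta$. This shows that
$$\bar Xe_0=u'+u'',\qquad \|u'\|_\infty\lesssim\sigma,\qquad\|u''\|\lesssim\theta.\tag{4}$$

Lemma A.1(a) now gives $\|e_1\|\le K_0\theta$ and $\|e_{t+1}\|\le K_0\|e_t\|^2$, with $1\le K_0\lesssim1$ independent of $t$. Thus $K_0\|e_t\|\le(K_0^2\theta)^{2^{t-1}}$ for all $t\ge1$. Together with (4), this also gives (3) when $\theta\le1/K$. ∎

### A.3 Proof of Theorem 3.5 in Setting III

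**Conditioning.** Put
$$\xi_i=\frac{x_i^\top\beta^*}{(\beta^{*\top}\Sigma\beta^*)^{1/2}},\qquad v=\frac{\Sigma\beta^*}{(\beta^{*\top}\Sigma\beta^*)^{1/2}},$$
with both set to zero if the denominator vanishes. Then $\|v\|^2\le\|\Sigma\|\le C_X/p$. We condition on $(y,\xi)$ and assume $\|\xi\|_\infty\le\log n$, which holds w.o.p. The functions $f_i$ are now deterministic, and
$$X=\xi v^\top+Z(\Sigma-vv^\top)^{1/2}\tag{5}$$
for a standard Gaussian matrix $Z$. In particular $\|X\|\lesssim1$ w.o.p. For any vector $a$ determined by the rows other than $j$,
$$|x_j^\top a|\lesssim\|a\|/\sqrt n\quad\text{w.o.p.}\tag{6}$$
The two lemmas of this section hold uniformly over deterministic convex losses satisfying (2).

**Lemma A.2.** *Fix $I\subset[n]$ and $j\in I$. W.o.p., $|x_k^\top(\hat\beta_I-\hat\beta_{I\setminus j})|\lesssim n^{-1/2}$ for all $k\in I\setminus j$.*

*Proof.* Apply Lemma A.1(b) with retained set $I\setminus j$ and $\beta=\hat\beta_I$. Here
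$$h=-f_j'(x_j^\top\hat\beta_I)\,\nabla^2L_{I\setminus j}(\hat\beta_{I\setminus j})^{-1}x_j .$$
The Hessian does not depend on $x_j$. So (2) and (6) give $\|X_{I\setminus j}h\|_\infty\lesssim n^{-1/2}$. The remainder in Lemma A.1(b) is $\lesssim\|X_{I\setminus j}h\|_4^2\lesssim n^{-1/2}$. ∎

**A linear system for the errors.** Write $z=X\hat\beta_S$ and $u_t=Xe_t$, and define
$$R_k(z,u)=f_k'(z)-f_k'(z+u)+uf_k''(z+u)=\int_0^u a\,f_k'''(z+a)\,da .$$
Define diagonal matrices $W_t$ and vectors $q_t$ as follows. For $k\in S$ and $t\ge1$,
$$W_{0,k}=\int_0^1f_k''(z_k+au_{0,k})\,da,\qquad q_{0,k}=0,$$
$$W_{t,k}=f_k''(z_k+u_{t-1,k}),\qquad q_{t,k}=R_k(z_k,u_{t-1,k}).$$
For $k\in\mathcal M$ all entries are zero, except that $q_{0,k}=-f_k'(x_k^\top\hat\beta)$.

Let $\Lambda=\lambda\nabla^2r$, which is a constant matrix. The optimality conditions (for $t=0$) and the Newton recursion (for $t\ge1$) give
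$$G_te_t=X^\top q_t,\qquad G_t=X^\top W_tX+\Lambda\succeq\mu I_p.\tag{7}$$
From (2) and the integral form of $R_k$,
$$|R_k(z,u)|\lesssim u^2,\qquad |R_k(z,u+d)-R_k(z',u)|\lesssim u^2|z-z'|+(|u|+|d|)|d|,\tag{8}$$
$$R_k(z,u+d)-R_k(z,u)=\tfrac12f_k'''(z)(2ud+d^2)+\tilde O\big((u^2+d^2)|d|\big).\tag{9}$$
For later use, set $\kappa_k=\frac12f_k'''(z_k)$ for $k\in S$, and $\kappa_k=0$ for $k\in\mathcal M$.

**Lemma A.3.** *Fix $\mathcal M$ with $|\mathcal M|\le m\le n/K$. W.o.p., for $0\le t\le T$,*
$$\|u_{t,S}\|_\infty\lesssim\sigma_t,\qquad \|e_t\|+\|q_t\|\lesssim\sqrt n\,\sigma_t .$$

*Proof.* For $j\in S$, a superscript $j$ denotes the same construction with $f_j$ replaced by zero. Then $e_t^j$ does not depend on $x_j$. Put
$$U_t=\|u_{t,S}\|_\infty,\qquad D_t=\max_{j\in S}\|e_t-e_t^j\| .$$
We prove $U_t+D_t\lesssim\sigma_t$ by induction. Subtracting the two versions of (7) gives
$$G_t(e_t-e_t^j)=X^\top\big[(q_t-q_t^j)-(W_t-W_t^j)u_t^j\big].\tag{10}$$

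*Step 1: norms.* We claim that $\|q_t\|,\|q_t^j\|\lesssim\sqrt n\sigma_t$. For $t=0$, both norms are $\lesssim\sqrt m=\sqrt n\sigma$. For $t\ge1$, the induction hypothesis gives $\|u^j_{t-1,S}\|_\infty\lesssim U_{t-1}+D_{t-1}\lesssim\sigma_{t-1}$, and the claim follows from (8).

By (7), $\|e_t\|,\|e_t^j\|\lesssim\sqrt n\sigma_t$. Then (6) yields
$$|u^j_{t,j}|\lesssim\sigma_t\ \text{ for all }j\in S,\qquad\text{and so}\qquad U_t\lesssim\sigma_t+D_t.\tag{11}$$

*Step 2: the case $t=0$.* Apply Lemma A.2 with $I=[n]$ and with $I=S$. It gives $\|q_0-q_0^j\|\lesssim\sqrt{m/n}$, and $|W_{0,k}-W^j_{0,k}|\lesssim n^{-1/2}$ for $k\ne j$. By (10),
$$\|e_0-e_0^j\|\lesssim\sigma+|u^j_{0,j}|+n^{-1/2}\|u_0^j\|\lesssim\sigma .$$

*Step 3: the case $t\ge1$.* For $k\in S\setminus j$, let $\delta_k=|u_{t-1,k}-u^j_{t-1,k}|$, so that $\|\delta\|\lesssim\sigma_{t-1}$. By Lemma A.2, (2) and (8),
$$|q_{t,k}-q^j_{t,k}|\lesssim\sigma_tn^{-1/2}+\sigma_{t-1}\delta_k,\qquad |W_{t,k}-W^j_{t,k}|\lesssim n^{-1/2}+\delta_k .$$
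Also $|q_{t,j}|\lesssim\sigma_t$. Hence $\|q_t-q_t^j\|\lesssim\sigma_t$, and
$$\|(W_t-W_t^j)u_t^j\|\lesssim|u^j_{t,j}|+n^{-1/2}\|u_t^j\|+\|\delta\|\,\|u^j_{t,S}\|_\infty\lesssim\sigma_t+\sigma(U_t+D_t).$$
Now (10) and (11) give $D_t\lesssim\sigma_t+\sigma D_t$. Since $\sigma^2\le1/K$, the last term can be absorbed on the left. Thus $D_t\lesssim\sigma_t$, and (11) closes the induction. ∎

Lemma A.3 implies (3) and proves Theorem 3.5 in Setting III.

### A.4 Proof of Theorem 3.5 in Setting II

Let $\eta=m^{-1/2}+\theta$. The following lemma implies (3) and the theorem. Its last assertion will be used for the lower bound.

**Lemma A.4.** *Let $m\le\sqrt n/K$. W.o.p., for every $|\mathcal M|\le m$ there are decompositions $u_t=u_t^\circ+d_t$, $0\le t\le T$, such that*
$$\|u^\circ_{t,S}\|_\infty\lesssim\sigma_t,\qquad\|d_t\|\lesssim\theta_t,\qquad\|e_t\|\lesssim\sqrt n\sigma_t+\theta_t .$$
*For $t\ge1$ they also satisfy*
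$$d_t=XG_t^{-1}X^\top(\kappa\odot d_{t-1}^2)+\tilde O(\eta\theta_t).\tag{12}$$

*Proof.* *Step 1: a nearby typical design.* Let $K_1\lesssim1$ bound all $|f_i'|$. For a request $\mathcal M$ and a grid point $w^\circ\in(n^{-1}\mathbb Z\cap[-K_1,K_1])^{\mathcal M}$, define the *frozen problem* by replacing $f_i$, for $i\in\mathcal M$, with the linear loss $z\mapsto w_i^\circ z$. These losses are convex and satisfy (2).

Let $\mathcal G(\mathcal M,w^\circ)$ be the set of matrices $Z$ for which the design (5) has norm $\lesssim1$ and the frozen problem satisfies the bounds of Lemma A.3. This set has Gaussian measure at least $1/2$. By Lemma B.3, $Z$ is within Frobenius distance $\sqrt m\log n$ of it, except with probability $e^{-m\log^2n/2}$. There are $e^{O(m\log n)}$ pairs $(\mathcal M,w^\circ)$, so w.o.p. this holds for all of them.

The rest of the proof is deterministic. Given $\mathcal M$, choose $w^\circ$ within $1/n$ of $(f_i'(x_i^\top\hat\beta))_{i\in\mathcal M}$ in each entry. We can then write
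$$X=X^\circ+H,\qquad\|H\|\lesssim\sigma,$$
where the frozen problem with design $X^\circ$ satisfies the bounds of Lemma A.3. Mark its quantities with $\circ$, and set $u_t^\circ=X^\circ e_t^\circ$ and $d_t=u_t-u_t^\circ$.

*Step 2: the retained fits.* We have $\|\hat\beta_S^\circ\|\lesssim\sqrt n$. At the point $\hat\beta_S^\circ$, the gradients of the two retained objectives therefore differ by $\lesssim\|H\|\sqrt n\lesssim\sqrt m$. By (1), $\|\hat\beta_S-\hat\beta_S^\circ\|\lesssim\sqrt m$. Hence $\|z-z^\circ\|\lesssim\sqrt m$.

*Step 3: comparing the two paths.* The two versions of (7) give the identity
$$G_t(e_t-e_t^\circ)=X^\top\big[(q_t-q_t^\circ)-(W_t-W_t^\circ)u_t^\circ-W_tHe_t^\circ\big]+H^\top(q_t^\circ-W_t^\circ u_t^\circ).$$
The terms containing $H$ are $\tilde O(\sigma\sqrt n\sigma_t)=\tilde O(\sqrt m\sigma_t)$.

We argue by induction, assuming $\|d_{t-1}\|\lesssim\theta_{t-1}$ if $t\ge1$. The Frobenius norm of $W_t-W_t^\circ$ is $\lesssim\sqrt m$. For $t=0$ this follows from Step 2 and $\|u_0\|+\|u_0^\circ\|\lesssim\sqrt m$. For $t\ge1$ it follows from Step 2 and the induction hypothesis. This diagonal matrix is supported on $S$, so $\|(W_t-W_t^\circ)u_t^\circ\|\lesssim\sqrt m\sigma_t$. Therefore
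$$e_t-e_t^\circ=G_t^{-1}X^\top(q_t-q_t^\circ)+\tilde O(\sqrt m\sigma_t),\qquad d_t=X(e_t-e_t^\circ)+\tilde O(\sqrt m\sigma_t).\tag{13}$$

For $t=0$ we have $\|q_0-q_0^\circ\|\le\sqrt m/n$ and $\sqrt m\sigma=\theta$. Thus $\|e_0-e_0^\circ\|+\|d_0\|\lesssim\theta$.

For $t\ge1$, use (8) to replace $z^\circ$ by $z$, and then apply (9). This gives
$$q_t-q_t^\circ=\kappa\odot d_{t-1}^2+\tilde O\big(\sqrt m\sigma_t+\sigma_{t-1}\theta_{t-1}+\theta_{t-1}^3\big).$$
Since $\theta=\sqrt m\,\sigma$, each of the three error terms is at most $\eta\theta_t$. Substituting into (13) proves (12), together with $\|e_t-e_t^\circ\|+\|d_t\|\lesssim\theta_t$. The bound on $\|e_t\|$ follows from $\|e_t^\circ\|\lesssim\sqrt n\sigma_t$. ∎

### A.5 Proof of Theorem 3.6

#### A.5.1 Preliminaries on logistic regression

In Example 3.1 the loss already satisfies (2), so Lemmas A.2–A.4 apply without truncation. Write $\psi=\dddot\ell$, which does not depend on $y$, and put
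$$\hat z=X\hat\beta,\qquad w_i=\dot\ell(y_i,\hat z_i),\qquad W=\mathrm{diag}(\ddot\ell(y_i,\hat z_i)),$$
$$G=X^\top WX+\lambda I_p,\qquad P=XG^{-1}X^\top.$$
We have $x_j=\Pi x_j+\xi_jv$. W.o.p., $\|\xi_jv\|\lesssim n^{-1/2}$, and both $\|x_j\|$ and $\|\Pi x_j\|$ lie in $[1/2,2]$.

**Lemma A.5.**

*(a) W.o.p., for every $j$,*
$$P_{jj}\gtrsim1,\qquad 1\le(1-W_{jj}P_{jj})^{-1}\lesssim1,\qquad\max_{i\ne j}|P_{ij}|\lesssim n^{-1/2},\qquad\sum_{i\ne j}P_{ij}^2\gtrsim1 .$$

*(b) For a fixed set $I$, with probability $1-O(1/\log n)$,*
$$\tfrac12\sum_{i\in I}|w_i|^{-1}\le\sum_{i\in I}e^{|\hat z_i|}\le|I|\log n .$$

*(c) With probability $1-O(1/\log n)$, at least $n/(\log\log n)^3$ indices $i$ satisfy $|\psi(\hat z_i)|\ge\log^{-3}n$.*

*Proof.* (a) The first bound follows from $\|G\|=O(1)$. Let $G_{-j}=G-W_{jj}x_jx_j^\top$ and $a_j=G_{-j}^{-1}x_j$. The Sherman–Morrison formula gives
$$G^{-1}x_j=(1-W_{jj}P_{jj})a_j,\qquad(1-W_{jj}P_{jj})^{-1}=1+W_{jj}x_j^\top a_j,$$
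which proves the second bound.

By Lemma A.2, $G_{-j}$ is within $\tilde O(n^{-1/2})$ in operator norm of $\nabla^2L_{[n]\setminus j}(\hat\beta_{[n]\setminus j})$. The latter matrix does not depend on $x_j$, so (6) proves the third bound.

For the fourth, let $X_{-j}$ and $W_{-j}$ omit index $j$. Then
$$X_{-j}x_j=(X_{-j}X_{-j}^\top W_{-j}+\lambda I)X_{-j}a_j,$$
so $\|X_{-j}a_j\|\gtrsim\|X_{-j}x_j\|$. Given $x_j$, the vector $X_{-j}x_j$ has i.i.d. $N(0,\|x_j\|^2/p)$ entries. Its norm is therefore bounded below w.o.p.

(b) The first inequality holds because $|w_i|\ge e^{-|\hat z_i|}/2$. By (1),
$$|\hat z_i|\le|x_i^\top\hat\beta_{[n]\setminus i}|+\|x_i\|^2/\lambda .$$
Comparing the objective with its value at zero gives $\|\hat\beta_{[n]\setminus i}\|^2\le2n\log2/\lambda$. By independence, $\mathbb E\exp|x_i^\top\hat\beta_{[n]\setminus i}|=O(1)$. Markov's inequality finishes the proof.

(c) Let $\bar y=y-\frac12\mathbf 1$. We have $\lambda\hat z=-XX^\top w$ and $\|w+\bar y\|\le\|\hat z\|/4$. Thus
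$$\|X^\top\bar y\|^2/\|\bar y\|\le\|XX^\top\bar y\|\le(\lambda+\|X\|^2/4)\|\hat z\| .$$
Given $(y,\xi)$, the vector $\Pi X^\top\bar y$ is $N(0,\frac n{4p}\Pi)$. Hence $\|\hat z\|^2\ge c_0n$ w.o.p., for a constant $c_0>0$.

Put $M_n=2\log\log n$. By (b), the entries with $|\hat z_i|>M_n$ contribute at most $M_n^2e^{-M_n}n\log n=o(n)$ to $\|\hat z\|^2$. Those with $|\hat z_i|<\sqrt{c_0}/2$ contribute at most $c_0n/4$. So at least $c_0n/(2M_n^2)$ entries lie between these two levels. At such entries, $|\psi|$ is at least a constant multiple of $e^{-M_n}=\log^{-2}n$. ∎

**Lemma A.6.** *On the event of Lemma A.5(a), let $j\in S$ and $t\ge1$. Suppose $\|(u_{t-1}-u_0)_S\|_\infty\lesssim\delta$ for some $\delta\ge\sigma$. Then for every $d\in\mathbb R^n$,*
$$x_j^\top G_t^{-1}X^\top(\kappa\odot d^2)=P_{jj}\kappa_jd_j^2+\tilde O(\delta\|d\|^2).$$

*Proof.* We have $(G_t^{-1}-G^{-1})x_j=G_t^{-1}X^\top(W-W_t)P_{\cdot j}$. The entries of $W-W_t$ are $\tilde O(\delta)$ on $S$ and bounded on $\mathcal M$. Also $\|P_{\cdot j}\|\lesssim1$ and $\|P_{\mathcal Mj}\|\lesssim\sigma$. Hence $XG_t^{-1}x_j=P_{\cdot j}+\tilde O(\delta)$.

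This vector has $j$th entry $P_{jj}+\tilde O(\delta)$, and its other entries are $\tilde O(\delta)$. The claim follows because $\|\kappa\odot d^2\|_1\lesssim\|d\|^2$. ∎

#### A.5.2 Proof of part (a)

We resample one Gaussian coordinate of the removed rows. We then show that a given fitted-value error is nearly a polynomial in that coordinate, with a large leading coefficient.

Fix $\mathcal M$ with $|\mathcal M|=m$, and let $J=\{j\in S:|\psi(z_j)|\ge\log^{-3}n\}$. This set depends only on the retained data. Lemma A.5(c), applied to the retained sample, gives $|J|\ge n/(2(\log\log n)^3)$ with probability tending to one.

Let $\mathcal E$ be the event on which the w.o.p. bounds above hold, including Lemma A.3, and on which Lemma A.5(b) holds for $I=\mathcal M$. Then $\mathbb P(\mathcal E^c)=O(1/\log n)$.

*Step 1: resampling.* Fix $j\in S$. Define unit vectors $\omega\in\mathbb R^p$ and $a\in\mathbb R^n$ by
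$$\omega=\Pi x_j/\|\Pi x_j\|,\qquad a_i=m^{-1/2}(1-2y_i)\,\mathbf 1\{i\in\mathcal M\}.$$
Given $(y,\xi,X_S)$, the variable $\zeta_0=\sqrt p\,a^\top X\omega$ is standard normal and independent of $X-\zeta_0a\omega^\top/\sqrt p$.

Let $\zeta_1$ be a new standard normal variable, and put $\zeta=\zeta_1-\zeta_0$ and $H=\zeta a\omega^\top/\sqrt p$. The dataset $(y,X+H)$ has the same law as $(y,X)$, and it has the same retained observations. Mark its quantities with a superscript $\zeta$. In Steps 2 and 3 we assume $\mathcal E$, $j\in J$ and $|\zeta|\le\log n$. The last condition holds w.o.p.

*Step 2: the initial point.* Since $|x_j^\top\hat\beta|\lesssim1$ and $\|\hat\beta\|\lesssim\sqrt n$, we have $|\omega^\top\hat\beta|\lesssim1$. Thus $\|H\|+\|H\hat\beta\|\lesssim n^{-1/2}$. At $\hat\beta$, the gradient of the new full-data objective is
$$H^\top w+X^\top WH\hat\beta+\tilde O(n^{-1})=\zeta g+\tilde O(n^{-1}),$$
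where
$$g=p^{-1/2}\big[(a^\top w)\,\omega+(\omega^\top\hat\beta)X^\top Wa\big],\qquad\|g\|\lesssim\sigma .$$
By (1), $\|\hat\beta^\zeta-\hat\beta\|\lesssim\sigma$. The new Hessian is therefore $G+\tilde O(\sigma)$ on the segment between these two points. It follows that
$$e_0^\zeta-e_0=\zeta\bar h_0+\tilde O(\sigma^2),\qquad\bar h_0=-G^{-1}g .$$

The sign of $w_i$ is $1-2y_i$. By Lemma A.5(b) and Cauchy–Schwarz, $a^\top w=\|w_{\mathcal M}\|_1/\sqrt m\gtrsim\sqrt m$. By Lemma A.5(a), $x_j^\top G^{-1}\omega\gtrsim1$ and $|x_j^\top G^{-1}X^\top Wa|\lesssim\sigma$. So the first term of $g$ contributes $\gtrsim\sigma$ to $|x_j^\top\bar h_0|$, and the second contributes $\tilde O(\sigma/\sqrt n)$. Hence $|x_j^\top\bar h_0|\gtrsim\sigma$.

*Step 3: the later iterates.* Define vector polynomials by $h_0(\zeta)=\zeta\bar h_0$ and
$$h_t=G_t^{-1}X^\top\Big[\kappa\odot\big(2u_{t-1}\odot Xh_{t-1}+(Xh_{t-1})^2\big)\Big].$$
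Then $h_t$ has degree at most $2^t$. Its coefficients are determined by $\mathcal D$, and by Lemma A.3 they have norm $\lesssim\sigma_t$. We claim that
$$e_t^\zeta-e_t=h_t(\zeta)+\tilde O(\sigma\sigma_t).\tag{14}$$

For $t\ge1$ the system (7) involves only retained rows, so
$$G_t^\zeta(e_t^\zeta-e_t)=X^\top\big[(q_t^\zeta-q_t)-(W_t^\zeta-W_t)u_t\big].$$
Assume (14) at step $t-1$. Then $d=X(e^\zeta_{t-1}-e_{t-1})$ has norm $\lesssim\sigma_{t-1}\le\sigma$. Consequently $G_t^\zeta=G_t+\tilde O(\sigma)$ and $(W_t^\zeta-W_t)u_t=\tilde O(\sigma\sigma_t)$. By (9),
$$q_t^\zeta-q_t=\kappa\odot(2u_{t-1}\odot d+d^2)+\tilde O(\sigma\sigma_t).$$
Substituting $d=Xh_{t-1}(\zeta)+\tilde O(\sigma\sigma_{t-1})$ proves (14).

The coefficient of $\zeta^{2^t}$ in $h_t$ is $\bar h_t=G_t^{-1}X^\top[\kappa\odot(X\bar h_{t-1})^2]$. Lemma A.6 with $\delta=\sigma$ gives
$$x_j^\top\bar h_t=P_{jj}\kappa_j(x_j^\top\bar h_{t-1})^2+\tilde O(\sigma\sigma_t).$$
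Since $j\in J$ and $\sigma^2\le1/K$, induction yields $|x_j^\top\bar h_t|\gtrsim\sigma_t$. The same bound holds for $|(\Pi x_j)^\top\bar h_t|$, because $\|\xi_jv\|\lesssim n^{-1/2}$.

*Step 4: anti-concentration.* Up to an error $\tilde O(\sigma\sigma_t)$, the number $(\Pi x_j)^\top e_t^\zeta$ is a polynomial in $\zeta$ of degree $2^t$, with leading coefficient $\gtrsim\sigma_t$ in absolute value. Given $\mathcal D$, the variable $\zeta$ is normal with variance one. With conditional probability $1-O(1/\log n)$, it is at distance at least $1/\log n$ from every complex root. In that case $|(\Pi x_j)^\top e_t^\zeta|\gtrsim\sigma_t$.

The two datasets have the same law and the same set $J$. Hence, uniformly in $j$,
$$\mathbb P\big(j\in J,\ |(\Pi x_j)^\top e_t|<\sigma_t/K\big)=O(1/\log n).$$
By Markov's inequality, with probability tending to one there are at most $n/\sqrt{\log n}=o(|J|)$ such indices. Therefore $\|X\Pi e_t\|\gtrsim\sqrt n\sigma_t$, and (a) follows from $\|X\|=O(1)$. ∎

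#### A.5.3 Proof of part (b)

Part (a) supplies the term $\sqrt n\sigma_t$. If $m\le K$, that term dominates $\theta_t$. We may therefore assume $K\le m\le\sqrt n/K$, which makes $\eta$ smaller than any negative power of $\log n$ needed below. We work on the events of Lemmas A.4 and A.5, with $I=[n]$.

*Step 1: choosing the request.* Pick $j$ with $|\psi(\hat z_j)|\ge\log^{-3}n$. For $i\ne j$, put
$$\pi_i=P_{ji}w_i/(1-W_{ii}P_{ii}).$$
By Lemma A.5(a),
$$\sum_{i\ne j}|P_{ji}|^{1/2}\ge\frac{\sum_{i\ne j}P_{ji}^2}{\max_{i\ne j}|P_{ji}|^{3/2}}\gtrsim n^{3/4}.$$
Cauchy–Schwarz and Lemma A.5(b) then give
$$\sum_{i\ne j}|\pi_i|\ge\frac{\big(\sum_{i\ne j}|P_{ji}|^{1/2}\big)^2}{\sum_i|w_i|^{-1}}\gtrsim\sqrt n .$$
The terms of one sign carry at least half of this sum. Let $\mathcal M$ index the $m$ largest terms of that sign, or all of them if there are fewer than $m$. Then $j\in S$ and $|\sum_{i\in\mathcal M}\pi_i|\gtrsim(m/n)\sqrt n=\theta$.

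*Step 2: the initial error.* We have $G_1=G-X_{\mathcal M}^\top W_{\mathcal{MM}}X_{\mathcal M}$. The Woodbury identity gives
$$u_{0,j}-u_{1,j}=-x_j^\top G_1^{-1}X_{\mathcal M}^\top w_{\mathcal M}=-P_{j\mathcal M}(I-W_{\mathcal{MM}}P_{\mathcal{MM}})^{-1}w_{\mathcal M}.$$
The off-diagonal part of $P_{\mathcal{MM}}$ has norm $\lesssim\theta$, and $\|P_{j\mathcal M}\|\|w_{\mathcal M}\|\lesssim\theta$. So the right side equals $-\sum_{i\in\mathcal M}\pi_i+\tilde O(\theta^2)$.

Lemma A.4 gives $|u_{1,j}|\lesssim\theta^2$ and $|u^\circ_{0,j}|\lesssim\sigma\le\eta\theta$. Hence $|d_{0,j}|\gtrsim\theta$. Also $|z_j-\hat z_j|=|u_{0,j}|\lesssim\theta$, so $|\kappa_j|\gtrsim1$.

*Step 3: propagation.* Combine (12) with Lemma A.6, taking $\delta=\theta$. This gives
$$d_{t,j}=P_{jj}\kappa_jd_{t-1,j}^2+\tilde O(\eta\theta_t).$$
By induction, $|d_{t,j}|\gtrsim\theta_t$. Finally,
$$(\Pi x_j)^\top e_t=d_{t,j}+u^\circ_{t,j}-\xi_jv^\top e_t=d_{t,j}+\tilde O(\sigma_t+n^{-1/2}\theta_t).$$
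The error term is $\tilde O(\eta\theta_t)$, so $\|\Pi e_t\|\gtrsim\theta_t$. ∎

#### A.5.4 Proof of part (c)

*The model.* Take $\ell(y,z)=(y-z)^2/2$, $\lambda=1$ and $r_l(a)=a^2+a-\sin a$ for every coordinate $l$. Then $r_l''=2+\sin$ and $r_l'''=\cos$. Let $y_i\sim\mathrm{Bernoulli}(m/(2n))$, independently of the features.

For a small $\delta$ to be chosen, put $k=\lceil\delta^2n\rceil$ and $\bar u=\mathbf 1/\sqrt k\in\mathbb R^k$. The features are
$$x_i=n^{-1/2}(\bar u^\top g_i,\ g_i,\ 0)\in\mathbb R\times\mathbb R^k\times\mathbb R^{p-k-1},\qquad g_i\sim N(0,I_k).$$
Assumptions A1–A3 and B1–B3 hold with constants independent of $\delta$ and $m$. Let $K_1\ge1$ be the resulting polylogarithmic factor in (4). Choose $\delta=1/(K_1^2\log n)$, and assume $\theta\le\delta^2$.

*The request.* Let $\mathcal M=\{i:y_i=1\}$. The event $m/4\le|\mathcal M|\le m$ has probability bounded away from zero. This follows from Chebyshev's inequality for $m\ge16$, and from the Poisson limit otherwise. We work on this event.

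All retained responses vanish, so $\hat\beta_S=0$. All iterates are supported on the first $k+1$ coordinates, and we restrict to those. By Section A.2, $\|e_t\|_\infty\le1$ for all $t$. For $t\ge1$ the Newton recursion reads $e_t=F_t^{-1}\varphi_t$, where
$$F_t=X_S^\top X_S+\mathrm{diag}(2+\sin e_{t-1}),\qquad \varphi_{t,l}=\int_0^{e_{t-1,l}}a\cos a\,da\in\big[\tfrac14e_{t-1,l}^2,\tfrac12e_{t-1,l}^2\big].$$

*The first step.* By (4),
$$\|e_0\|_\infty\le2K_1\theta,\qquad\|\varphi_1\|=O\big(K_1^2(\sigma^2\sqrt k+\theta^2)\big)=O(K_1^2\delta\theta).$$
Together with Lemma B.2, the first bound gives
$$F_1=\begin{pmatrix}3&\bar u^\top\\ \bar u&3I_k\end{pmatrix}+O(\delta).$$
The inverse of the block matrix has first row $(3,-\bar u^\top)/8$. Both $\varphi_{1,1}$ and $\delta\|\varphi_1\|$ are $O(K_1^2\delta^2\theta)=o(\delta\theta)$. Therefore
$$e_{1,1}=-\frac1{8\sqrt k}\sum_l\varphi_{1,l}+o(\delta\theta).$$

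The full objective has gradient $-X^\top y$ at zero, and its Hessian has norm $O(1)$. So w.o.p. there are constants $c_1,c_2>0$ with $\|e_0\|^2\ge c_1\|X^\top y\|^2\ge c_2\sigma^2k$. Since $\sum_l\varphi_{1,l}\ge\|e_0\|^2/4$ and $\sigma^2\sqrt k\ge\delta\theta$, we obtain $\|e_1\|_\infty\gtrsim\theta$.

*The later steps.* For $t\ge2$,
$$\|e_t\|_\infty\ge\frac{\varphi_t^\top F_t^{-1}\varphi_t}{\|\varphi_t\|_1}\gtrsim\frac{\|e_{t-1}\|_\infty^4}{\|e_{t-1}\|^2}.$$
Theorem 3.5 gives $\|e_{t-1}\|\lesssim\theta_{t-2}$. By induction, $\|e_t\|_\infty\gtrsim\theta_{t-1}$. ∎

### A.6 Proof of Lemma 3.4

Let $Q$ be the law of $b$. Let $\mathcal K$ be the set of vectors $e$ such that
$$e^{-\epsilon}Q(\mathcal T)\le Q(\mathcal T-e)\le e^{\epsilon}Q(\mathcal T)\quad\text{for all measurable }\mathcal T .$$
This set is closed, as one sees by testing against nonnegative bounded continuous functions. A request satisfies the inequalities of Definition 2.1 exactly when $e_t\in\mathcal K$.

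Among the allowed requests, choose the first one in a fixed ordering that maximizes $\|\Pi e_t\|$. For this request, $\mathbb P(e_t\in\mathcal K,\ \|\Pi e_t\|\ge\rho)\ge1/2$.

Rotating the features by an orthogonal matrix $O$ that fixes $\beta^*$ preserves the law of the data and sends $e_t$ to $Oe_t$. Take $O$ Haar distributed on this group. By Fubini's theorem, some fixed vector $e$ has $\|\Pi e\|\ge\rho$ and $\mathbb P(Oe\in\mathcal K)\ge1/2$.

The orbit of $e$ is a sphere of radius at least $\rho$, in an affine space of dimension at least $p-1$. Take a maximal $\rho$-separated subset of its intersection with $\mathcal K$. By Lemma B.4, this subset has at least $\frac12e^{(p-1)/8}$ points.

Multiply these points by $k=\lfloor p/(10\epsilon)\rfloor$. The open balls of radius $k\rho/2$ around the resulting points are disjoint. Applying the definition of $\mathcal K$ repeatedly, $k$ times, shows that each ball has $Q$-mass at least $e^{-k\epsilon}\,\mathbb P(\|b\|<k\rho/2)$. Hence
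$$\mathbb P(\|b\|<k\rho/2)\le2\exp\big(p/10-(p-1)/8\big)\to0 .$$
Finally, $k\ge p/(20\epsilon)$ for large $p$. ∎

### A.7 Proof of Theorems 3.1 and 3.2 and Corollary 3.3

*Proof of Theorem 3.1.* On the event of Theorem 3.5, the two conditional laws are translates of each other by $e_t$, and $\|e_t\|\le r_{t,n}$. The Laplace log-density is $(\epsilon/r_{t,n})$-Lipschitz, so the likelihood ratio lies in $[e^{-\epsilon},e^{\epsilon}]$. For Gaussian noise, testing the two laws is equivalent to testing $N(0,1)$ against $N(\epsilon\|e_t\|/r_{t,n},1)$. ∎

*Proof of Theorem 3.2.* Put $z_0=x_0^\top\hat\beta_S$ and $h=x_0^\top(e_t+b)$. By B2,
$$|\ell(y_0,z_0+h)-\ell(y_0,z_0)|\lesssim(1+|y_0|^s+|z_0|^s+|h|^s)\,|h| .$$
We have $\|\hat\beta_S\|\lesssim\sqrt n$. For each fixed integer $k$, assumption B1 therefore bounds the conditional $L^k$ norms by
$$\|z_0\|_{L^k}\lesssim1,\qquad\|h\|_{L^k}\lesssim p^{-1/2}\big(r_{t,n}+(\mathbb E\|b\|^k)^{1/k}\big).$$
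For Laplace noise, $\|b\|$ is Gamma distributed with shape $p$ and scale $r_{t,n}/\epsilon$, so its $L^k$ norm is $O(p\,r_{t,n}/\epsilon)$. For Gaussian noise that norm is $O(\sqrt p\,r_{t,n}/\epsilon)$. In both cases $\|h\|_{L^k}\lesssim\Delta$. Cauchy–Schwarz and B3 complete the proof. ∎

*Proof of Corollary 3.3.* Substitute $m=\lfloor n^\alpha\rfloor$ into $\sqrt p\,\rho_t$. The resulting exponent of $n$ is negative when $\alpha<\alpha_t$ and positive when $\alpha>\alpha_t$. In Setting II, the first term of $\rho_t$ only requires $\alpha<1-2^{1-t}$, which is implied by $\alpha<1/2$ when $t\ge2$. Part (a) now follows from Theorems 3.1 and 3.2.

A certificate for arbitrary requests also covers all smaller requests. For arbitrary requests in (b) and (c), we may therefore decrease $\alpha$ and assume $\alpha_t<\alpha<1/2$.

For (b), Theorem 3.6 and Lemma 3.4 give $\mathbb E\|b\|/\sqrt p\gtrsim\sqrt p\,\rho_t$, which diverges polynomially. It remains to convert this into a bound on GED. With probability at least $3/4$ over $x_0$, both labels have conditional probability bounded below by a constant. Also $\ell(0,z)+\ell(1,z)\ge|z|$, and $|x_0^\top\beta|\ge\|\beta\|/(2\sqrt p)$ with probability at least $1/2$. Thus, for a constant $c_3>0$ and every $\beta$,
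$$c_3\|\beta\|/\sqrt p\le\mathbb E\,\ell(y_0,x_0^\top\beta)\le\log2+\|\beta\|/\sqrt p .$$
All minimizers $\hat\beta_I$ have norm $O(\sqrt p)$. So does $\tilde\beta^{(t)}$ w.o.p., for every request, because
$$\|\tilde\beta^{(t)}\|\le2\|\tilde\beta^{(t-1)}\|+\|X\|\sqrt n/\lambda .$$
Hence $\mathrm{GED}\ge c_3\,\mathbb E\|b\|/\sqrt p-O(1)\to\infty$.

For (c), use the model and the request of Section A.5.4. For Laplace noise of radius $\rho$, the supremum of the likelihood ratio is $\exp(\epsilon\|e_t\|/\rho)$. By Theorem 3.6(c), certification with $\phi=o(1)$ forces $\rho\gtrsim\theta_{t-1}$. In this model $\hat\beta_S=0$, and $y_0$ is independent of $x_0$. Therefore, on the event of that section,
$$\mathrm{GED}\ge\tfrac12\,\mathbb E(x_0^\top b)^2=\frac{\mathrm{tr}(\Sigma)\,\mathbb E\|b\|^2}{2p}\gtrsim p\,\theta_{t-1}^2,$$
which diverges polynomially. ∎

## Appendix B. Technical Lemmas

We use the following standard results.

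**Lemma B.1** (Vershynin, 2018, Sections 4.2 and 4.4). *The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points. For any matrix $A$, we have $\|A\|\le2\max a^\top Aa'$, where $a$ and $a'$ range over such nets. By a union bound, B1 implies $\|X\|=O(1)$ w.o.p.*

**Lemma B.2** (Davidson and Szarek, 2001, Theorem II.13). *Let $N\ge k$ and $a>0$. With probability at least $1-2e^{-a^2/2}$, all singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+a$ of $\sqrt N$.*

**Lemma B.3** (Gaussian isoperimetry; Borell, 1975). *If $Z$ is a standard Gaussian vector and $\mathbb P(Z\in\mathcal G)\ge1/2$, then $\mathbb P(\mathrm{dist}(Z,\mathcal G)\ge a)\le e^{-a^2/2}$ for every $a>0$.*

**Lemma B.4** (Ball, 1997, Lemma 2.2). *If $\omega$ is uniform on the unit sphere of $\mathbb R^k$ and $\omega_0$ is a fixed unit vector, then $\mathbb P(\omega^\top\omega_0\ge1/2)\le e^{-k/8}$.*
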